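# Efficient estimation as a learning problem in mixed samples with known mixing probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma and Wang (2012) derived the semiparametric efficiency bound for sub-population distributions when each observation carries membership probabilities in place of a label. We determine when this bound can be reached uniformly over a class of distributions, and what replaces it otherwise. We assume that the membership probabilities have a known, finitely supported law and that an overlap condition holds. Neither the dimension of the outcome nor the smoothness of its distribution is restricted. Every bounded unbiased estimator based on $n$ observations can be converted into a rule that learns, from $O(n)$ observations, an influence function whose variance is at most $n$ times that of the estimator. The converse also holds, and a version for biased estimators gives the exact limiting local minimax risk of every class. For non-degenerate designs and targets, efficient estimation has the same critical sample size, up to a factor $1+o(1)$, as consistent regression of the membership probabilities on the outcome. For two sub-populations with bounded density ratio, the bound is reached if and only if the fat-shattering dimension of the class of log ratios is $o(n)$ at every scale. In an explicit model, least squares is minimax below a sharp threshold and the bound is reached above it.

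**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 62C20.

**Keywords and phrases:** Finite mixed samples, semiparametric efficiency, uniform asymptotics, sample complexity, fat-shattering dimension.

## 1. Introduction

Genetic studies often record a trait for subjects whose genotype was never measured. In quantitative trait locus experiments, nearby markers give the probability of each genotype (Lander and Botstein, 1989). In kin-cohort studies, a genotyped relative does the same (Wacholder et al., 1998). The aim is to recover the distribution of the trait within each genotype.

Let $Q$ be the vector of probabilities that a subject belongs to each of $p\ge2$ sub-populations. Its law $p_Q$ is known, and its support points $u_1,\dots,u_m$ span $\mathbb R^p$. The outcome $S$ lies in a standard Borel space $\mathcal S$ and has law $F_j$ in sub-population $j$. Writing $F=(F_1,\dots,F_p)^T$, we observe independent copies $O_i=(Q_i,S_i)$ of $O=(Q,S)$, where

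$$P_F(Q=q,\ S\in ds)=p_Q(q)\,q^TF(ds).\tag{1}$$

The parameter is $\theta=F(D)$ for a given measurable set $D$. Taking $D=(-\infty,t]$ gives the distribution functions at $t$.

Ma and Wang (2012) found the efficient influence function in (1) and showed that a consistent estimate of the component densities suffices to reach the bound. Later work treated censoring, monotonicity and density estimation (Wang et al., 2012, 2015; Qin et al., 2014; Yu et al., 2014). The efficiency results in this literature hold $F$ fixed as $n$ grows. They do not say how many observations efficiency requires, or what can be achieved with fewer. The question is already visible in the simulations of Ma and Wang, where optimal weighted least squares (OWLS) performs as well as the efficient estimator. Could a better procedure obtain the promised gain without learning the shapes of the distributions?

Under the overlap condition (3) below, we show that it cannot.

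1. Any bounded unbiased estimator can be turned into a learned influence function with no greater variance, and conversely. Each conversion costs a constant factor in sample size (Theorem 1). The same holds for arbitrary estimators, judged by local maximum risk, up to a small additive error (Theorem 2). This gives the exact limiting minimax risk of every class (Corollary 1).
2. If the design and the set $D$ are non-degenerate, the distance from efficiency is governed by the minimax risk of regressing $Q$ on $S$. The two problems have the same critical sample size, including its leading constant (Theorem 3 and Corollary 2).
3. For $p=2$ we obtain a combinatorial criterion for efficiency in bounded density ratio models (Theorem 4). We also give a model whose minimax risk jumps from the OWLS variance to the efficiency bound (Theorem 5).

The closest earlier result is due to Klaassen (1987). He proved that a locally asymptotically linear estimator exists exactly when its influence function can be estimated consistently and with negligible bias. The idea of extracting an influence function from an estimator is his. His theorem is asymptotic at a fixed nuisance parameter and does not compare sample sizes. It also does not cover estimators that are not asymptotically linear. Our bounds rest on the decomposition of Hoeffding (1948), used as in the jackknife analysis of Efron and Stein (1981). The passage from a learner to an estimator is familiar from sample splitting (Bickel, 1982; Schick, 1986), and our main contribution is the opposite passage.

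Ritov and Bickel (1990) showed that information bounds can be unattainable. Robins and Ritov (1997) called for a uniform theory that accounts for the curse of dimensionality. For off-policy evaluation, Mou et al. (2022) related finite-sample risk to regression error, with lower bounds that hold up to constant factors under shattering conditions. Theorems 1 and 2 lose no factor in the risk, which is essential for a question about efficiency, and they require no structure of the class. Spiess (2018) represented unbiased estimators in randomized experiments as leave-one-out procedures. Dalalyan et al. (2006) linked second-order efficiency to nonparametric risk in a Gaussian shift model.

Section 2 proves the equivalence between estimation and learning. Section 3 determines when the bound is reached, Section 4 returns to OWLS, and Section 5 discusses limitations. Proofs are in the Appendix.

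## 2. Estimators and learners

### 2.1. A class of learned influence functions

Put $\pi=E(Q)$, $\Sigma=E(QQ^T)$ and $B=1/\min_j\pi_j\ge2$. For a given $F$, let $\mu=\pi^TF$ be the law of $S$ and let $f=dF/d\mu$. Then $\pi^Tf=1$, $0\le f_j\le B$, and

$$E(Q\mid S=s)=\Sigma f(s).\tag{2}$$

Estimating $f$ is therefore the same as regressing $Q$ on $S$.

Fix $\delta\in(0,1/2]$. Let $\mathcal F_\delta$ be the set of $F$ satisfying the overlap condition

$$f(s)\in\mathcal V=\{v\in[0,\infty)^p:\ \pi^Tv=1,\ u_k^Tv\ge\delta\text{ for all }k\}\tag{3}$$

for some version of $f$. Every $F$ qualifies if all entries of the $u_k$ are at least $\delta$. For any design, $F$ qualifies if $F_j\ge\delta\mu$ for all $j$. Under (3),

$$\delta\,(p_Q\otimes\mu)\le P_F\le B\,(p_Q\otimes\mu).\tag{4}$$

Unless stated otherwise, $C$ denotes a constant depending only on $p_Q$ and $\delta$. In particular, it does not depend on $\mathcal S$, $D$, $F$ or the sample size.

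Let $A(v)=E(QQ^T/Q^Tv)$. For a function $v:\mathcal S\to\mathcal V$ and a $p\times p$ matrix $K$, Ma and Wang's estimating function is

$$\psi_{v,K}(q,s)=\frac{\{1_D(s)I_p-K\}A^{-1}\{v(s)\}\,q}{q^Tv(s)}+K1_p.\tag{5}$$

It has mean $F(D)$ under every $F$. Their efficient influence function is $\phi_F=\psi_{f,K_F}-\theta$, where

$$K_F=\int_DA^{-1}(f)\,d\mu\ \Big\{\int A^{-1}(f)\,d\mu\Big\}^{-1}.$$

In this section the target is $\tau(F)=c^TF(D)$ with $|c|\le1$, and its efficiency bound is $V(F)=E_F(c^T\phi_F)^2$. Estimators are bounded measurable functions of the data, with no restriction on the bound.

Let $\mathcal B$ be the set of bounded measurable $b$ with $E_Fb(O)=\tau(F)$ for all $F$. A *learner of size $N$* is a bounded measurable function $\hat b(\,\cdot\,;O_1,\dots,O_N)$ that belongs to $\mathcal B$ for every training sample. Its risk is

$$r(\hat b,F)=E_F\{\hat b(O;O_1,\dots,O_N)-\tau(F)\}^2,$$

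where $O$ is a new observation. Appendix A.1 shows that, for $F\in\mathcal F_\delta$,

$$r(\hat b,F)=V(F)+E_F\{\hat b(O)-\tau(F)-c^T\phi_F(O)\}^2.\tag{6}$$

### 2.2. Unbiased estimators

For a statistic $T$ of $n$ observations, define its first-order projection

$$g(o)=\sum_{i=1}^n\{E(T\mid O_i=o)-E(T)\}.$$

It satisfies $Eg^2\le n\operatorname{var}(T)$. It depends on the unknown distribution, but it can be estimated. For $N>n$, let $U_N$ be the average of $T$ over all ordered selections of $n$ out of $N$ observations, and put

$$\hat g(o)=(N+1)\{U_{N+1}(O_1,\dots,O_N,o)-U_N(O_1,\dots,O_N)\}.\tag{7}$$

**Lemma 1.** *For independent observations from any distribution,*

$$\hat g(o)=g(o)-N^{-1}\sum_{i=1}^Ng(O_i)+e(o),$$

*where $E\,e(o)=0$ for almost every $o$ and*

$$E\,e(O)^2\le\frac{4n}{N-n}\,\{n\operatorname{var}(T)-Eg^2\}.$$

No smoothness or stability of $T$ is required. The lemma leads to a finite-sample equivalence with no remainder term.

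**Theorem 1.** *(a) Let $\hat b$ be a learner of size $N\le(n-1)/2$. With indices taken modulo $n$, the estimator*

$$T=n^{-1}\sum_{i=1}^n\hat b(O_i;O_{i+1},\dots,O_{i+N})\tag{8}$$

*is unbiased and satisfies $n\operatorname{var}_F(T)=r(\hat b,F)$ for every $F$.*

*(b) Let $T$ be an estimator based on $n$ observations that is unbiased for $\tau(F)$ under every $F$. There is a learner of size at most $Cn$ such that*

$$r(\hat b,F)\le n\operatorname{var}_F(T)\quad\text{for every }F\in\mathcal F_\delta.$$

Lemma 1 and Theorem 1 are proved in Appendices A.2 and A.3.

### 2.3. Arbitrary estimators

A biased estimator can be superefficient at a given $F$, so we use the local maximum risk

$$R_M(T,F)=\sup_G\ nE_G\{T-\tau(G)\}^2.$$

The supremum is over vectors $G$ of probability measures dominated by $\mu$ with $|dG_j/d\mu-f_j|\le Mn^{-1/2}$ for all $j$.

**Theorem 2.** *Fix $R_0>0$, an integer $M\ge1$ and $n\ge M^4$. For every estimator $T$ based on $n$ observations, there is a learner of size $5M^4n$ such that*

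$$r(\hat b,F)\le R_M(T,F)+CM^{-1/2}$$

*for every $F\in\mathcal F_\delta$ with $R_M(T,F)\le R_0$. Here $C$ also depends on $R_0$.*

The difficulty is that the projection of a biased estimator need not be an influence function for $\tau$. In the proof, given in Appendix A.4, the learner simulates data from perturbations of the unknown $F$ and performs gradient ascent on the bias of $T$. The bias is bounded, so its gradient must be small at most steps. At those steps the projection can be repaired at little cost.

### 2.4. The attainable variance

For a class $\mathcal F$, write

$$\mathcal R_{n,M}(\mathcal F)=\inf_T\sup_{F\in\mathcal F}R_M(T,F),\qquad r_\infty(\mathcal F)=\inf_{\hat b}\sup_{F\in\mathcal F}r(\hat b,F),$$

where the second infimum is over learners of all sizes.

**Corollary 1.** *For every non-empty $\mathcal F\subset\mathcal F_\delta$,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_{n,M}(\mathcal F)=\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_{n,M}(\mathcal F)=r_\infty(\mathcal F).$$

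*If the members of $\mathcal F$ have uniformly bounded densities with respect to a probability measure $\nu$, then $r_\infty(\mathcal F)$ is the supremum of $V$ over the weak closure of $\mathcal F$ in $L^2(\nu)^p$.*

The proof is in Appendix A.5. It shows that estimators of the form (8) come arbitrarily close to this limit, whether or not the efficiency bound can be reached.

## 3. Reaching the efficiency bound

We now estimate the whole vector $\theta$. Let $\mathcal F_\delta^*$ consist of the $F\in\mathcal F_\delta$ with $\delta\le\mu(D)\le1-\delta$. We use the following design condition.

**Condition G.** There are $p+1$ support points of $Q$, any $p$ of which are linearly independent.

For $p=2$ this says that $m\ge3$. Some such condition is needed. When $m=p$, the quantity $A^{-1}(v)u_k/u_k^Tv$ does not depend on $v$, so there is no function to learn.

### 3.1. Algorithm

Suppose a regression procedure estimates $f$ from $n$ observations, and $N\ge n+2$ observations are available. Put $l=\lfloor(N-n)/2\rfloor$.

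1. Divide the observations into $\lceil N/l\rceil$ folds of size at most $l$.
2. For each fold, compute $\hat f$ from $n$ observations outside it, and project its values onto $\mathcal V$.
3. From $l$ further observations outside the fold, compute
$$\hat K=\Big[\sum_i1_D(S_i)A^{-1}\{\hat f(S_i)\}\Big]\Big[\sum_iA^{-1}\{\hat f(S_i)\}\Big]^{-1}.$$
4. Evaluate $\psi_{\hat f,\hat K}$ on the fold, and average the $N$ values obtained from all folds.

This is a cross-fitted form of Ma and Wang's estimator, and it is exactly unbiased.

### 3.2. Equivalence with regression

Write $\mathbb P_n$ for the sample average, and define

$$\rho_n(\mathcal F)=\inf_{\hat f}\sup_{F\in\mathcal F}E_F\!\int|\hat f-f|^2d\mu,\qquad e_n(\mathcal F)=\inf_T\sup_{F\in\mathcal F}nE_F|T-\theta-\mathbb P_n\phi_F|^2.$$

Both infima are over procedures using $n$ observations. Let $e_n^0(\mathcal F)$ be the second infimum restricted to estimators that are unbiased under every $F$. For these estimators the criterion equals the excess variance $nE_F|T-\theta|^2-E_F|\phi_F|^2$.

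**Theorem 3.** *Assume Condition G. For every $\mathcal F\subset\mathcal F_\delta^*$ and $N\ge n+2$, with $\lambda=N/(N-n)$,*

$$\rho_N(\mathcal F)\le C\lambda\{e_n(\mathcal F)+n^{-1}\},\qquad e_N(\mathcal F)\le e_N^0(\mathcal F)\le C\lambda^2\{\rho_n(\mathcal F)+n^{-1}\}.$$

For example, if $\rho_n\asymp n^{-a}$ with $0<a<1$, then the minimax excess variance of unbiased estimators is also of exact order $n^{-a}$.

Now let the outcome space, the set $D$ and the class $\mathcal F_n$ vary with $n$, keeping $p_Q$ and $\delta$ fixed. Estimators $T$ based on $N=N_n$ observations are *uniformly efficient* if

$$\sup_{F\in\mathcal F_n}P_F\big(N^{1/2}|T-\theta-\mathbb P_N\phi_F|>\epsilon\big)\to0\quad\text{for every }\epsilon>0.$$

**Corollary 2.** *Assume Condition G and let $\mathcal F_n\subset\mathcal F_\delta^*$. The following are equivalent.*

*(a) For every $\eta>0$, uniformly efficient estimation is possible with $\lceil(1+\eta)n\rceil$ observations.*

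*(b) For every $\eta>0$, $\rho_{\lceil(1+\eta)n\rceil}(\mathcal F_n)\to0$.*

Thus no estimator reaches the bound with a fixed fraction fewer observations than the algorithm of Section 3.1, run with a minimax regression procedure. Both results are proved in Appendix A.6.

### 3.3. Density ratio models

Let $p=2$, and suppose $D$ and its complement are non-empty. Let $\mathcal H_n$ be a countable class of measurable functions bounded by a fixed constant $B_0$. Let $\mathcal F(\mathcal H_n)$ contain all $F$ with $1/4\le\mu(D)\le3/4$ and

$$dF_1/dF_2=\exp(\alpha+h)\quad\text{for some }h\in\mathcal H_n,\ \alpha\in\mathbb R.$$

The fat-shattering dimension $\operatorname{fat}_\gamma(\mathcal H_n)$ is the largest $d$ for which there are points $s_1,\dots,s_d$ and levels $y_1,\dots,y_d$ with the following property. For each $\sigma\in\{-1,1\}^d$, some $h_\sigma\in\mathcal H_n$ satisfies $\sigma_i\{h_\sigma(s_i)-y_i\}\ge\gamma$ for all $i$.

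**Theorem 4.** *Let $p=2$ and $m\ge3$. Uniformly efficient estimation over $\mathcal F(\mathcal H_n)$ is possible with $n$ observations if and only if $\operatorname{fat}_\gamma(\mathcal H_n)=o(n)$ for every $\gamma>0$.*

The proof is in Appendix A.7. For classes with values $\pm B_0$, the condition says that the Vapnik–Chervonenkis dimension is $o(n)$.

## 4. Understanding the OWLS

OWLS has the smallest variance among influence functions of the form $a(q)\{1_D(s)-q^T\theta\}$ with $E\{a(Q)Q\}=c$. Suppose $F\in\mathcal F_\delta^*$ and $f$ is constant on $D$ and on its complement. Then $c^T\phi_F$ depends only on $(q,1_D)$ and has conditional mean zero given $Q$, so it has this form. OWLS is therefore efficient at such an $F$. Any improvement on OWLS must come from variation of $f$ within $D$ or its complement, and that variation has to be learned.

The following model shows how abruptly this can happen. Let $p=2$. Suppose $Y=Q_1-Q_2$ is symmetric about zero, $|Y|<1$, and $|Y|$ is not constant. Let $\mu$ be uniform on $\mathcal S=\{0,1\}\times\{-1,1\}^d$, and take $D=\{s_0=1\}$ and $\tau=F_1(D)$. For non-empty $a\subset\{1,\dots,d\}$, put $\chi_a(s)=\prod_{i\in a}s_i$. Let $\mathcal G_d$ consist of the vectors $F^a$ with $f=(1+\chi_a,1-\chi_a)^T$. Define

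$$I=E\{(1+Y)\log(1+Y)\},\qquad n^*=\frac{d\log2}{I}.$$

Here $I$ is the mutual information between $Q$ and the missing label.

**Theorem 5.** *Let $d\to\infty$ with $n/n^*\to t\in(0,\infty)$, $t\ne1$, and then let $M\to\infty$. The upper and lower limits of $\mathcal R_{n,M}(\mathcal G_d)$ both tend to*

$$\frac14+\frac1{4E(Y^2)}\quad\text{if }t<1,\qquad\qquad\frac12+\frac1{4E\{Y^2/(1-Y^2)\}}\quad\text{if }t>1.$$

*The first value is the asymptotic variance of OWLS, and the second is the efficiency bound.*

The proof is in Appendix A.8. The second value is strictly smaller by Jensen's inequality. The ratio is arbitrarily large when $Y$ is usually zero and otherwise close to $\pm1$. Reeves et al. (2019) found a transition of this kind in sparse regression.

## 5. Discussion

In model (1) with overlap, any variance reduction achieved by an estimator is also achieved by an influence function learned from a comparable amount of data. For non-degenerate designs and targets, lower bounds for regression consequently become lower bounds for efficient estimation.

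Lemma 1 does not use the mixture structure. In any model it shows that an estimator that is asymptotically linear in mean square, with an influence function of bounded variance, yields a consistent estimate of that function from $(1+\eta)n$ observations. The mixture structure is used to repair this estimate, to simulate perturbed data, and to recover $f$.

The sample-size factors in Theorems 1(b) and 2 are not claimed to be optimal. The factor $1+o(1)$ in Corollary 2 concerns full efficiency only. Our constants deteriorate as $\delta\to0$. We have not treated unknown $p_Q$, censoring, or the cost of computing (7).

## Appendix

### A.1. The class $\mathcal B$

For bounded $\xi$, define $\mathcal L\xi(s)=\sum_qp_Q(q)\,q\,\xi(q,s)$. Then $E_F\xi=\int(\mathcal L\xi)^TdF$. Taking each $F_j$ to be a point mass shows that

$$b\in\mathcal B\iff\mathcal Lb=c1_D+k\ \text{ for a constant vector }k\text{ with }1_p^Tk=0.\tag{A.1}$$

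We have $\mathcal L1=\pi$ and $\mathcal L\{q^T\Sigma^{-1}v(s)\}=v(s)$. Hence, for every bounded $\xi$ and every $k\in\mathbb R^p$,

$$b[\xi,k]=\xi-q^T\Sigma^{-1}(\mathcal L\xi-c1_D-k)-1_p^Tk\ \in\ \mathcal B.\tag{A.2}$$

For $F\in\mathcal F_\delta$, (4) gives

$$\int|\mathcal L\xi|^2d\mu\le\delta^{-1}E_F\xi^2.\tag{A.3}$$

Direct calculation shows that $c^T\psi_{v,K}$ satisfies (A.1). Also $A(f)f=\pi$, which gives $K_F1_p=\theta$. Thus $\phi_F$ is the first term of (5) at $(f,K_F)$.

If $b\in\mathcal B$, then $\mathcal L(b-c^T\psi_{f,K_F})$ is a constant $k$. By the definition of $K_F$,

$$E_F\{(b-\tau-c^T\phi_F)\,c^T\phi_F\}=c^T\Big\{\int(1_DI_p-K_F)A^{-1}(f)\,d\mu\Big\}k=0.\tag{A.4}$$

This proves (6).

### A.2. Proof of Lemma 1

Symmetrizing $T$ leaves $g$ and $U_N$ unchanged and does not increase the variance. So assume $T$ is symmetric. Let $\sigma_k^2$ be the variance of the component of order $k$ in its Hoeffding decomposition. The first-order component is $\mathbb P_ng$, so

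$$n\sum_{k\ge2}\sigma_k^2=n\operatorname{var}(T)-Eg^2.$$

The first-order component contributes $g(o)-\mathbb P_Ng$ to (7). Let $e$ be the contribution of the higher orders. Each of its terms is a degenerate kernel involving at least one training observation, so $E\,e(o)=0$.

The component of order $k$ of $U_N$ has variance $\sigma_k^2\binom nk/\binom Nk$. Its orthogonal projection onto symmetric functions of $N+1$ observations is the corresponding component of $U_{N+1}$. Different orders are orthogonal. With $x=n/N$, it follows that

$$E\,e(O)^2=(N+1)^2\sum_{k\ge2}\sigma_k^2\binom nk\Big\{\binom Nk^{-1}-\binom{N+1}k^{-1}\Big\}=(N+1)\sum_{k\ge2}k\sigma_k^2\frac{\binom nk}{\binom Nk}\le2n\sum_{k\ge2}kx^{k-1}\sigma_k^2.$$

For $k\ge2$ we have $kx^{k-1}\le2(x+\dots+x^{k-1})\le2n/(N-n)$. ∎

### A.3. Proof of Theorem 1

(a) The $i$th summand of (8) has mean $\tau$ conditionally on all observations other than $O_i$. Let $i\ne j$. Since $2N<n$, at least one of the two observations, say $O_i$, is not in the training set of the other. The $j$th summand then does not depend on $O_i$, so the two summands are uncorrelated. Each has variance $r(\hat b,F)$.

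(b) Let $g$ be the projection of $T$ under $F$. Differentiating the identity $E_{(1-t)F+tG}T=(1-t)\tau(F)+t\tau(G)$ at $t=0$ gives $E_Gg=\tau(G)-\tau(F)$ for all $G$. Hence $g+\tau(F)\in\mathcal B$, and $\mathcal Lg-c1_D$ is constant.

Compute $\hat g$ from $N$ observations, take one more outcome $S'$, and set

$$\hat b=b[\hat g,\ \mathcal L\hat g(S')-c1_D(S')].$$

This is a learner by (A.2). By Lemma 1, it differs from $g+e'$ by a quantity depending only on the training data, where

$$e'(q,s)=e(q,s)-q^T\Sigma^{-1}\{\mathcal Le(s)-\mathcal Le(S')\}.$$

By (4), $P_F$ and $p_Q\otimes\mu$ have the same null sets, so $E\,e'(o)=0$ for almost every $o$. By (A.3), $E\,e'(O)^2\le C\,E\,e(O)^2$. The risk of $\hat b$ is its expected conditional variance given the training data. Therefore

$$r(\hat b,F)\le E(g+e')^2\le Eg^2+\frac{4Cn}{N-n}\{n\operatorname{var}_F(T)-Eg^2\}.$$

Take $N=\lceil(1+4C)n\rceil$. ∎

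### A.4. Proof of Theorem 2

Fix $F\in\mathcal F_\delta$ with $R=R_M(T,F)\le R_0$. The learner constructed below does not depend on $F$. We write $\mu w$ for $\int w\,d\mu$.

*Step 1: perturbations that can be simulated.* Put $\epsilon=M/(B\sqrt n)\le1/(2M)$. For measurable $w:\mathcal S\to[-1/2,1/2]^p$, let $F^w$ have $\mu$-density

$$f^w=(1-\epsilon)f+\epsilon(1_p+w-\mu w).$$

This lies in the neighborhood defining $R_M$, and $P_{F^w}\ge(1-\epsilon)P_F$.

Two observations $(Q,S)$ and $(Q',S')$ from $P_F$ produce one from $P_{F^w}$, as follows. With probability $1-\epsilon$, return $(Q,S)$. Otherwise draw a new $Q^*\sim p_Q$ and a label $j$ with probabilities $Q^*$. Return $(Q^*,S)$ with probability $1/2+w_j(S)$, and $(Q^*,S')$ otherwise. Given $j$, the returned outcome has $\mu$-density $1+w_j-\mu w_j$, as required.

*Step 2: the gradient of the bias.* Let $g_w$ be the projection of $T$ under $F^w$, and put

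$$d_w=\mathcal Lg_w-c1_D,\qquad k_w=\mu d_w,\qquad\beta(w)=\sqrt n\{E_{F^w}T-\tau(F^w)\}.$$

Then $E_{F^w}g_w^2\le R$ and $|\beta(w)|\le\sqrt{R_0}$. By (A.3), $|k_w|\le C_0$ for a known constant $C_0$.

Suppose $w$ and $w+v$ both take values in the cube and $|v(s)|\le1/(2M^2)$ for all $s$. The likelihood ratio of $P_{F^{w+v}}$ to $P_{F^w}$ is $1+z$, where $z=\epsilon q^T(v-\mu v)/q^Tf^w$. Under $F^w$ we have $Ez=0$ and $nEz^2\le CM^{-2}$. Expanding $\prod_i\{1+z(O_i)\}$ and applying the Cauchy–Schwarz inequality to the terms of order at least two gives

$$|E_{F^{w+v}}T-E_{F^w}T-E_{F^w}(g_wz)|\le(R_0/n)^{1/2}\{(1+Ez^2)^n-1-nEz^2\}^{1/2}\le Cn^{-1/2}M^{-2}.$$

Now $E_{F^w}(g_wz)=\epsilon\int(v-\mu v)^T\mathcal Lg_w\,d\mu$, and the change in $\tau$ is $\epsilon\int_D(v-\mu v)^Tc\,d\mu$. Hence

$$\beta(w+v)-\beta(w)\ge\frac MB\int v^T(d_w-k_w)\,d\mu-CM^{-2}.\tag{A.5}$$

*Step 3: gradient ascent.* Start from $w^0=0$. For $i=0,\dots,M^2-1$, carry out the following with fresh data.

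1. Simulate $(M^2+1)n$ observations from $F^{w^i}$ and form $\hat g_i$ by (7).
2. Average $\mathcal L\hat g_i-c1_D$ over $n$ further unperturbed outcomes. Project the result onto the ball of radius $C_0$ to obtain $\hat k_i$.
3. Put
$$\Delta_i=\mathcal L\hat g_i-c1_D-\hat k_i,\qquad w^{i+1}=w^i+\frac{\Delta_i}{2M^2\max(1,|\Delta_i|)}.$$

All iterates take values in the cube. The number of observations used is $M^2(2M^2+3)n\le5M^4n$. Conditionally on the earlier stages, Lemma 1 and (A.3) give

$$E_F\{\hat g_i(O)-g_{w^i}(O)\}^2\le CM^{-2},\qquad E|\hat k_i-k_{w^i}|^2\le C(M^{-2}+n^{-1}).\tag{A.6}$$

Consequently $E\int|\Delta_i-(d_{w^i}-k_{w^i})|\,d\mu\le C/M$.

Let $\zeta=M^{-2}\sum_iE\int\min(1,|\Delta_i|^2)\,d\mu$. Summing (A.5) over the stages and taking expectations gives

$$2\sqrt{R_0}\ge\frac M{2B}\Big(\zeta-\frac CM\Big)-C.$$

Thus $\zeta\le C/M$.

*Step 4: repair.* Put $\xi_i=\hat g_i\,1\{|\Delta_i|\le1\}$ and $\hat b=M^{-2}\sum_ib[\xi_i,\hat k_i]$, which belongs to $\mathcal B$. The difference $b[\xi_i,\hat k_i]+1_p^T\hat k_i-\xi_i$ equals $-q^T\Sigma^{-1}\Delta_i$ where $|\Delta_i|\le1$. Elsewhere it equals $q^T\Sigma^{-1}(c1_D+\hat k_i)$. In both cases its absolute value is at most $C\min(1,|\Delta_i|)$.

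Adding a constant does not change a conditional variance, and $|\xi_i|\le|\hat g_i|$. Minkowski's inequality, Jensen's inequality and (A.6) therefore give

$$r(\hat b,F)^{1/2}\le\{R/(1-\epsilon)\}^{1/2}+CM^{-1}+C\zeta^{1/2}\le R^{1/2}+CM^{-1/2}.$$

Finally, average $\hat b$ over the auxiliary randomization. This preserves boundedness and membership in $\mathcal B$, and does not increase the risk. ∎

### A.5. Proof of Corollary 1

The estimator $\mathbb P_n(c^T\Sigma^{-1}q\,1_D)$ has local risk at most a constant. Choose $R_0$ larger than this constant. Theorem 2 then gives $\mathcal R_{n,M}\ge r_\infty-CM^{-1/2}$ for $n\ge M^4$.

Conversely, fix a learner of size $N$ and use (8). Its normalized risk at $G$ is $r(\hat b,G)$. On the neighborhood of $F$, the total variation distance between $P_G^{N+1}$ and $P_F^{N+1}$ is at most $(N+1)M/\sqrt n$. Since $\hat b$ is bounded, $R_M(T,F)\to r(\hat b,F)$ uniformly in $F$. This proves the first assertion.

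For the second, the weak closure $\bar{\mathcal F}$ is compact. It lies in $\mathcal F_\delta$, because (3) amounts to the linear inequalities $u_k^TF\ge\delta\pi^TF$. For every bounded function of $N+1$ observations, the expectation is continuous on $\bar{\mathcal F}$. This is immediate for products of functions of single observations. It follows in general by $L^1$ approximation, since the densities are uniformly bounded. By (6), every learner therefore satisfies

$$\sup_{\mathcal F}r(\hat b,\cdot)=\sup_{\bar{\mathcal F}}r(\hat b,\cdot)\ge\sup_{\bar{\mathcal F}}V.$$

For each $F\in\bar{\mathcal F}$, the function $c^T\psi_{f,K_F}$ has variance below $V(F)+\epsilon$ on a weak neighborhood of $F$. Choose a finite subcover. Among the corresponding functions, let the learner select the one with the smallest empirical second moment. They all have the same mean, so its maximum risk is at most $\sup_{\bar{\mathcal F}}V+\epsilon+o(1)$ as $N\to\infty$. ∎

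### A.6. Proofs of Theorem 3 and Corollary 2

For vectors, we apply Lemma 1 to each coordinate and let $\operatorname{var}$ denote the sum of the coordinate variances. On $\mathcal V$ we have $\Sigma/B\le A(v)\le\Sigma/\delta$, and $A^{-1}$ is Lipschitz.

*From an estimator to a regression.* Suppose $nE_F|T-\theta-\mathbb P_n\phi_F|^2\le\epsilon$. Then

$$\epsilon\ge n\operatorname{var}(T-\mathbb P_n\phi_F)=\{n\operatorname{var}(T)-E|g|^2\}+E|g-\phi_F|^2.$$

For unbiased $T$, (A.4) gives $Eg^T\phi_F=E|\phi_F|^2$, which also verifies the excess variance interpretation of $e_n^0$. For general $T$, both terms on the right are non-negative, so Lemma 1 yields

$$E|\hat g(O)-\phi_F(O)|^2\le C\lambda(\epsilon+n^{-1}).\tag{A.7}$$

Number the points in Condition G as $u_1,\dots,u_{p+1}$. They satisfy $\sum_k\alpha_ku_k=0$ with every $\alpha_k\ne0$. For a vector-valued function $\xi$, put

$$\Gamma_\xi(s)=\sum_{k=1}^{p+1}\alpha_k\,\xi(u_k,s)\,u_k^T.$$

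Write $H(s)=\{1_D(s)I_p-K_F\}A^{-1}\{f(s)\}$. Since $\delta\le\mu(D)\le1-\delta$, both $K_F$ and $I_p-K_F$ have bounded inverses, so $\|H^{-1}\|\le C$. Moreover,

$$\Gamma_{\phi_F}v=H\sum_k\alpha_ku_k\frac{u_k^Tv}{u_k^Tf}.$$

The kernel of the map $x\mapsto\sum_k\alpha_kx_ku_k$ consists exactly of the constant vectors. Hence $\Gamma_{\phi_F}f=0$, and for $v\in\mathcal V$,

$$|v-f|\le C\min_t|v-tf|\le C\min_t\max_{k\le p+1}\Big|\frac{u_k^Tv}{u_k^Tf}-t\Big|\le C|\Gamma_{\phi_F}v|.$$

The first inequality uses $1-t=\pi^T(v-tf)$.

Let $\hat f(s)$ be a measurable minimizer of $|\Gamma_{\hat g}(s)v|$ over the compact set $\mathcal V$. Since $|\Gamma_{\hat g}\hat f|\le|\Gamma_{\hat g}f|$, we obtain

$$|\hat f-f|\le C|\Gamma_{\phi_F}\hat f|\le C\|\Gamma_{\hat g}-\Gamma_{\phi_F}\|.$$

Squaring, integrating and applying (4) and (A.7) proves the first inequality of the theorem.

*From a regression to an estimator.* Let $\hat f$ have risk at most $\rho$. Projection onto the convex set $\mathcal V$ does not increase this risk. The averages defining $\hat K$ have bounded summands, and the one being inverted is uniformly positive definite. Hence $E\|\hat K-K_F\|^2\le C(\rho+l^{-1})$. Writing $\Delta=\psi_{\hat f,\hat K}-\psi_{f,K_F}$, we get $E|\Delta(O)|^2\le C(\rho+l^{-1})$.

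Given the training data of a fold, the values of $\Delta$ on that fold are independent with mean zero. The Cauchy–Schwarz inequality across folds gives

$$NE|T-\mathbb P_N\psi_{f,K_F}|^2\le\lceil N/l\rceil\,E|\Delta(O)|^2.\tag{A.8}$$

Since $N/l\le3\lambda$, the right side is at most $C\lambda^2(\rho+n^{-1})$. This completes the proof of Theorem 3.

*Proof of Corollary 2.* Apply Theorem 3 with sample sizes $\lceil(1+\eta/2)n\rceil$ and $\lceil(1+\eta)n\rceil$. It remains only to show that uniform efficiency with $N$ observations implies $e_N\to0$.

Let $T_0=\mathbb P_N(\Sigma^{-1}q\,1_D)$, and let $T'$ be the projection of $T$ onto the ball with center $T_0$ and radius $x/\sqrt N$. Put $Z=\sqrt N(\theta+\mathbb P_N\phi_F-T_0)$ and $W=\sqrt N(T-\theta-\mathbb P_N\phi_F)$. Then

$$\sqrt N|T'-\theta-\mathbb P_N\phi_F|\le\min(|W|,2x)+|Z|\,1(|Z|>x).$$

Here $W\to0$ in probability uniformly, and $E|Z|^4\le C$. Let $N\to\infty$ and then $x\to\infty$. ∎

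### A.7. Proof of Theorem 4

In this model $|\alpha|\le B_0$ and $f_1=\Psi(\alpha+h)$, where $\Psi(x)=e^x/(\pi_1e^x+\pi_2)$. Also $f_2=(1-\pi_1f_1)/\pi_2$. On $[-2B_0,2B_0]$, the derivative of $\Psi$ is bounded above and away from zero. The model lies in $\mathcal F_\delta^*$ with $\delta=\min(1/4,e^{-2B_0})$.

*Sufficiency.* Mendelson and Vershynin (2003) proved the following. A class bounded by one has, in $L^2$ of any probability measure, covering number at most $(2/t)^{c_1\operatorname{fat}_{c_2t}}$ at radius $t\in(0,1)$, where $c_1,c_2$ are absolute constants. Hence the class $\{\Psi(\alpha+h):|\alpha|\le B_0,\ h\in\mathcal H_n\}$ has a uniform log covering number $\ell_n(t)=o(n)$ for each fixed $t$.

By (2), $f_1$ is the regression function of the bounded response $(\Sigma^{-1}Q)_1$. Fit it by least squares over this class, to within $1/n$, using $\lfloor n/2\rfloor$ observations. By symmetrization, the expected maximal deviation of the empirical squared loss from its mean is $O[t+\{(1+\ell_n(t))/n\}^{1/2}]$. Since $t$ is arbitrary, $\rho_{\lfloor n/2\rfloor}\to0$. Theorem 3 gives $e_n\to0$.

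*Necessity.* Suppose that, along a subsequence, $d\ge\kappa n$ points are shattered at a fixed scale $\gamma$, where $\kappa>0$. Choose $s'\in D$ and $s''\notin D$. After discarding at most two points and reducing $\kappa$, we may assume that neither is among the shattered points. Put $w=\min(1/2,\kappa/32)$. Let $\mu$ give mass $w/d$ to each shattered point and mass $(1-w)/2$ to each of $s'$ and $s''$.

For each pattern $\sigma$, choose $\alpha_\sigma$ so that $\int\Psi(\alpha_\sigma+h_\sigma)\,d\mu=1$. This defines a member of the model with outcome law $\mu$.

A fixed positive fraction of the patterns have $\alpha_\sigma$ in a common interval of length $\gamma$. A Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ patterns. We can therefore select $\exp\{d/8-O(1)\}$ of them with pairwise Hamming distances greater than $d/4$. Where two selected patterns differ, their values of $\alpha_\sigma+h_\sigma$ differ by at least $\gamma$. Their regression functions are thus separated in $L^2(\mu)$ by a positive constant independent of $n$.

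Draw $\sigma$ uniformly from the selected set, take $2n$ observations, and reveal their labels. The outcomes are independent of $\sigma$, and the $Q_i$ carry no further information given the labels. The labels at $s'$ and $s''$ reduce by sufficiency to two counts. The mutual information between $\sigma$ and the data is consequently at most

$$2nw\log2+2\log(2n+1)\le d/16+o(d).$$

By Fano's inequality, $\rho_{2n}$ stays bounded away from zero. Theorem 3 and the truncation argument of Appendix A.6 then rule out uniform efficiency. ∎

### A.8. Proof of Theorem 5

*The two variances.* Here $\theta=1_p/2$ and $K_F=I_p/2$. The OWLS weights are constant, so its asymptotic variance is $(\Sigma^{-1})_{11}/4=1/4+1/\{4E(Y^2)\}$.

Put $\gamma=1+4E\{Y^2/(1-Y^2)\}$. At $f=(2,0)^T$ and $f=(0,2)^T$, the matrices $A(f)$ are respectively

$$\frac14\begin{pmatrix}1&1\\1&\gamma\end{pmatrix},\qquad\frac14\begin{pmatrix}\gamma&1\\1&1\end{pmatrix}.$$

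Hence $V(F^a)=\frac14\int\{A^{-1}(f)\}_{11}\,d\mu=1/2+1/(\gamma-1)$.

Let $P_0=p_Q\otimes\mu$. The likelihood ratio of $N$ observations from $P_{F^a}$ to $P_0^N$ is

$$\Lambda_a=\prod_{i\le N}\{1+Y_i\chi_a(S_i)\}.$$

Under $F^a$, its law does not depend on $a$ or $d$, and $N^{-1}\log\Lambda_a\to I$ in probability.

*The case $t>1$.* For $a'\ne a$, orthogonality of the $\chi_a$ gives $E_{F^a}\Lambda_{a'}=1$. So $\max_{a'\ne a}\Lambda_{a'}\le d2^d$ with probability at least $1-1/d$. Maximum likelihood therefore recovers $a$ with probability tending to one when $N/n^*\to t'\in(1,t)$.

Use this regression procedure in Section 3.1, with total sample size $n$. The number of folds stays bounded. Inequality (A.8) also holds under any $G$ in the neighborhood of $F^a$, because $\Delta$ has mean zero under every $G$. The likelihood ratio of $P_G^n$ to $P_{F^a}^n$ has second moment at most $e^{CM^2}$, and $\Delta$ is bounded. Hence $E_G|\Delta(O)|^2\to0$ uniformly, and the local risk tends to $V(F^a)$. The matching lower bound follows from Theorem 2 and (6).

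*The case $t<1$.* The sample average of $1/2+(\Sigma^{-1}q)_1(1_D-1/2)$ is unbiased, with normalized variance at most $(\Sigma^{-1})_{11}/4$ under every $G$. This gives the upper bound.

For the lower bound we use the soft covering argument of Wyner (1975). Take $N=n$, and choose $I'>I$ with $tI'<I$. Put $\Lambda_a'=\Lambda_a1(\Lambda_a\le e^{nI'})$. Then

$$E_0(\Lambda_a-\Lambda_a')=P_{F^a}(\Lambda_a>e^{nI'})\to0.$$

Under $P_0$ and conditionally on the $Y_i$, the $\Lambda_a$ are pairwise independent with mean one. The average of the $\Lambda_a'$ thus has expected conditional variance at most $e^{nI'}/(2^d-1)\to0$. It follows that the uniform mixture of the $P_{F^a}^n$ is within $o(1)$ of $P_0^n$ in total variation.

For $x\in[-M/2,M/2]^2$, let $H_x$ have $\mu$-density $1_p+(2\cdot1_D-1)\,2x/M$. With $\epsilon=M/(2\sqrt n)$, the vector

$$G_{a,x}=(1-\epsilon)F^a+\epsilon H_x$$

lies in the neighborhood of $F^a$, and $\tau(G_{a,x})=1/2+x_1/(2\sqrt n)$. A sample from $G_{a,x}$ can be obtained from a sample from $F^a$ by a randomization that does not depend on $a$. Its mixture over $a$ is therefore within $o(1)$ in total variation, uniformly in $x$, of an independent sample with component densities

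$$1_p+n^{-1/2}(2\cdot1_D-1)x.$$

In this last family $(Q,1_D(S))$ is sufficient, so the experiment does not depend on $d$. It is locally asymptotically normal with information $\Sigma$, and it has the same value of $\tau$. Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to truncated squared error. Letting $M\to\infty$ and then removing the truncation gives the lower bound $(\Sigma^{-1})_{11}/4$. ∎
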